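# Understanding the Price of Attractive Gradients in Generative Adversarial Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask what a loss must give up if its gradients are to point at the data, as those of Lipschitz GANs do. We call a loss *attractive* if it pulls each fake sample towards the convex hull of the real samples, and each real sample towards the convex hull of the fake ones. We assume nothing about its form. We prove that, given enough unused coordinates, an attractive loss is a nondecreasing function of the Euclidean distances between real and fake samples, for any number of samples. Four unused coordinates suffice to make every attractive adversarial divergence uniformly equivalent to Wasserstein distance, with moduli that can be read off on a single line. Such a divergence therefore inherits the curse of dimensionality of Wasserstein distance, distribution by distribution. The lower bound persists, with a small additive error, for full-dimensional data and nearly attractive gradients. A counterexample shows that the error cannot be removed.

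## 1 Introduction

Generative Adversarial Networks (GANs) (Goodfellow et al., 2014) move fake samples along the gradient of a discriminator. Zhou et al. (2018; 2019) proposed to judge an objective by the direction of this gradient. They showed that when the Lipschitz constant is penalized, the optimal discriminator sends fake samples straight towards real ones, for a large family of objectives. They also observed that the dual form of Wasserstein distance needs constraints only between real–fake pairs, and argued that the ground distance has to be Euclidean.

Wasserstein distance, however, takes exponentially many samples to estimate (Dudley, 1969; Arora et al., 2017). Kernel discrepancies avoid this cost, but they make fake samples repel each other. It is natural to ask whether a better design could have both advantages. **Can a loss have gradients that point at the data and still be statistically easier than Wasserstein distance?**

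In Section 2, we formulate a weak version of pointing, which we call attraction. The gradient may point anywhere in the convex hull of the opposite samples. It may have any length, including zero.

In Section 3, we show that this local condition determines what a loss can depend on. Only the Euclidean real–fake distances matter, and shortening them never increases the loss. The two side observations of Zhou et al. are thus features of attractive losses in general. The answer to our question follows, and it is negative (Table 1).

Finally, in Section 4, we extend the lower bound to arbitrary data and to approximate attraction. Section 5 shows which hypotheses are needed.

**Table 1:** Comparison of losses. By Corollary 2, no adversarial loss has all three properties.

| Loss | Attractive | Zero exactly when $P_g=P_r$ | Sampling error $O(m^{-1/2})$ in every dimension |
|---|---|---|---|
| Wasserstein distance | yes | yes | no |
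| Mean distance $\mathbb E\lVert x-y\rVert$ | yes | no | yes |
| Gaussian kernel discrepancy | no | yes | yes |

## 2 Attractive Losses

Let the fake and real distributions on $\mathbb R^n$ be
$$P_g=\sum_i\alpha_i\delta_{x_i},\qquad P_r=\sum_j\beta_j\delta_{y_j},$$
where the sums are finite and points may repeat. Write $X=(x_i)$ and $Y=(y_j)$. A **loss** is any real function $D(P_g,P_r)$ that, for each choice of weights, is locally Lipschitz in the configuration $(X,Y)$. We also write it as $D(X,Y)$. All norms are Euclidean, and a *flat* is an affine subspace.

A loss is **adversarial** if
$$D(P_g,P_r)=\sup_{(f_1,f_2)\in\mathcal A}\ \mathbb E_{P_g}f_1+\mathbb E_{P_r}f_2 \tag{1}$$
for a fixed set $\mathcal A$ of pairs of continuous functions. Eq. (1) also defines $D$ for compactly supported distributions. We call $D$ a **divergence** if, on these, it is nonnegative and vanishes exactly when $P_g=P_r$.

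Eq. (1) covers every GAN loss
$$D=\mathrm{const}-\inf_{f\in\mathcal F}\,[J_D(f)+R(f)],\qquad J_D(f)=\mathbb E_{P_g}\phi(f)+\mathbb E_{P_r}\varphi(f), \tag{2}$$
with continuous $\phi,\varphi$, any class $\mathcal F$ of continuous discriminators, and any penalty $R$ that does not depend on the distributions. An integral probability metric (IPM) is the case $D=\sup_{f\in\mathcal F}(\mathbb E_{P_r}f-\mathbb E_{P_g}f)$ with $\mathcal F=-\mathcal F$.

### 2.1 Pointing towards the convex hull

The directions from $x$ to the convex hull of $Y$ form the cone
$$C_Y(x)=\Big\{\sum_jc_j(y_j-x):c_j\ge0\Big\}.$$

**Definition.** A loss is **$\theta$-attractive** if, for all weights and almost every $(X,Y)$,
$$\sum_{i:\,x_i\notin\operatorname{conv}Y}\operatorname{dist}\big(-\nabla_{x_i}D,\ C_Y(x_i)\big)\le\theta, \tag{3}$$
and the same holds with real and fake samples exchanged. It is **attractive** if it is $0$-attractive.

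For a symmetric loss, the two halves of the definition coincide. This includes every IPM. It also includes Eq. (2) whenever $\varphi(t)=\phi(-t)$ and $\mathcal F,R$ are invariant under $f\mapsto-f$.

Suppose that $D$ in Eq. (2) is differentiable at $(X,Y)$, that $\phi'>0$, and that an optimal $f^*$ is differentiable at $x_i$. Freezing $f^*$ gives a lower bound on $D$ that is tight at $(X,Y)$. Hence
$$-\nabla_{x_i}D=\alpha_i\,\phi'(f^*(x_i))\,\nabla f^*(x_i).$$
In particular, the $i$-th term of Eq. (3) vanishes whenever $\nabla f^*(x_i)$ points at a real sample.

### 2.2 Lipschitz GANs are attractive

The family of Zhou et al. takes $R(f)=\lambda k(f)^2$, where $k(f)$ is the Lipschitz constant. The functions $\phi,\varphi$ are smooth and convex, with $\phi'>0>\varphi'$ and $\phi'(a)+\varphi'(a)=0$ for some $a$.

**Proposition 1.** *Every loss in this family is attractive.*

No differentiability of $f^*$ is needed. The proof is in Appendix A.

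## 3 The Structure of Attractive Losses

### 3.1 The main result

**Theorem 1.** *Let $D$ be an attractive loss on $\mathbb R^n$. Let $(X,Y)$ and $(X',Y')$ have the same weights and lie in flats of dimensions $d,d'\ge1$, with $d+d'+3\le n$. If*
$$\|x_i'-y_j'\|\le\|x_i-y_j\|\quad\text{for all }i,j, \tag{4}$$
*then $D(X',Y')\le D(X,Y)$.*

Nothing is assumed about distances between two fake samples or between two real samples, so the loss cannot respond to them separately. The number of samples is unrestricted. Invariance under Euclidean isometries is part of the conclusion.

Many losses are defined in all dimensions and are unchanged when samples are padded with zeros. For these, the dimension condition can always be met, and we obtain a complete classification.

**Corollary 1.** *Such a loss is attractive in every dimension if and only if, for each choice of weights, it is a nondecreasing function of the matrix $(\|x_i-y_j\|)_{ij}$.*

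The "if" direction is Lemma 1 in Appendix A.

The difficulty in Theorem 1 is that attraction says nothing about a sample inside the opposite convex hull, and most samples may lie there. We use two unused coordinates to lift the two clouds slightly off each other. A third supports a cycle of four moves, made alternately by real and fake samples, that deforms both clouds a little without increasing the loss. Many such cycles add up to the required contraction. The proof is in Appendix B.

### 3.2 Attractive adversarial divergences are equivalent to Wasserstein distance

Fix any line in $\mathbb R^n$, identify it isometrically with $\mathbb R$, and fix $\ell>0$. For $|z|\le\ell$, define a distribution on this line by
$$Q_z=\frac12\,\mathrm{Unif}[-\ell,\ell]+\frac{\ell-z}{4\ell}\,\delta_{-\ell}+\frac{\ell+z}{4\ell}\,\delta_{\ell}.$$
For an adversarial loss, put
$$\omega(w)=D(Q_{-w/2},Q_{w/2}),\qquad h(r)=D(\delta_0,\delta_r).$$
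Let $\bar h$ be the least concave majorant of $h$ on $[0,\ell]$. These functions involve only one-dimensional distributions.

**Theorem 2.** *Let $D$ be an attractive loss on $\mathbb R^n$, $n\ge5$. Suppose the samples lie in a flat of dimension $n-4$ and form a set of diameter at most $\ell$. Put $w=W_1(P_g,P_r)$. Then:*

*(a) for every 1-Lipschitz $f:\mathbb R^n\to\mathbb R$,*
$$D(P_g,P_r)\ge D(f_\#P_g,f_\#P_r);$$

*(b) if $D$ is adversarial,*
$$\omega(w)\le D(P_g,P_r)\le\bar h(w);$$

*(c) if $D$ is a nonzero IPM, then $\omega(w)=\dfrac{h(2\ell)}{4\ell}\,w$, and $h(2\ell)>0$.*

In (a), we may take $f$ to be an optimal Wasserstein discriminator, which preserves $W_1$. So the pair is rated at least as far apart as a one-dimensional pair with the same Wasserstein distance.

For a divergence, $\omega$ is convex, vanishes at $0$ and is positive elsewhere, while $\bar h(w)\to0$ as $w\to0$. Part (b) then says that **$D$ is small exactly when $W_1$ is small, with moduli determined by one line**. The proof is in Appendix C.

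### 3.3 Attraction forces the curse of dimensionality

Let $\hat P_m,\hat P_m'$ be empirical distributions of two independent samples of size $m$ from $P$. The loss between them is what a perfect generator is charged.

**Corollary 2.** *Let $D$ be an attractive adversarial divergence, or a nonzero attractive IPM, on $\mathbb R^n$, $n\ge5$. For every $P$ whose support has diameter at most $\ell$ and lies in a flat of dimension $n-4$,*
$$\mathbb E\,D(\hat P_m,\hat P_m')\ge\omega\big(\mathbb E\,W_1(\hat P_m,\hat P_m')\big).$$
*If $P$ is uniform on a unit ball of dimension $1\le d\le n-4$ and $\ell=2$, the right side is at least $\omega(\tfrac12m^{-1/d})$.*

On the ball, therefore, a perfect generator needs at least $(2\varepsilon)^{-d}$ samples before its expected loss falls below that of the one-dimensional pair $Q_{\pm\varepsilon/2}$.

For an IPM, the lower bound is $h(4)\,m^{-1/d}/16$. Wasserstein distance attains this order for $d\ge3$ (Dudley, 1969). For $n\ge7$, no nonzero IPM with sampling error $O(m^{-1/2})$ on compactly supported distributions is attractive.

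## 4 Full-Dimensional Data and Approximate Attraction

Real data need not lie in a flat, and a practical loss may be only nearly attractive. Both can be handled when gradients are bounded. We normalize the bound as
$$|D(X,Y)-D(X',Y')|\le\sum_i\alpha_i\|x_i-x_i'\|+\sum_j\beta_j\|y_j-y_j'\|. \tag{5}$$
Every IPM with 1-Lipschitz discriminators satisfies Eq. (5). For such an IPM, $\theta$ bounds the average amount by which $\nabla f^*(x_i)$ misses the cone, with samples inside the hull counted as zero.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $D$ be a $\theta$-attractive loss on $\mathbb R^n$, $n\ge5$, that satisfies Eq. (5). For every configuration of diameter at most $\ell$, there is a line on which*
$$D(P_g,P_r)\ge D(f_\#P_g,f_\#P_r)-C\ell\big(\theta^{1/4}+n^{-1/2}\big)$$
*for all 1-Lipschitz $f$ with $|f|\le\ell$ on the samples. If $D$ is adversarial, the lower bound in Theorem 2(b) holds on this line with the same error.*

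The error does not depend on the number of samples. It follows that escaping the curse of dimensionality takes a fixed amount of non-attractive force.

**Corollary 3.** *Let $D$ in Theorem 3 be an adversarial divergence. Take $\ell=2$, and suppose $\omega(1/4)\ge\kappa>0$ on every line. Let $P$ be uniform on the unit ball of $\mathbb R^n$. If $\mathbb E\,D(\hat P_m,\hat P_m')\le\kappa/2$ for some $m\le2^n$, then*
$$\theta^{1/4}\ge\frac{\kappa}{12C}-n^{-1/2}.$$

Both proofs are in Appendix D.

## 5 Extended Discussions

### 5.1 Unused coordinates cannot be dispensed with

One might suspect that the flat in Theorem 2 is only a convenience of the proof. In fact, part (a) fails without it, even for IPMs.

**Theorem 4.** *For every $n\ge2$, there is an attractive, isometry-invariant IPM on $\mathbb R^n$ that satisfies Eq. (5) and has the following property. For some configuration of diameter at most $4$ and some 1-Lipschitz $f$ with values in $[0,1]$,*
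$$D(P_g,P_r)\le D(f_\#P_g,f_\#P_r)-\frac1{144\,n^3(n+1)}.$$

So at $\theta=0$ the best possible error in Theorem 3 is polynomial in $1/n$, between the orders $n^{-4}$ and $n^{-1/2}$. The construction is in Appendix E.

### 5.2 Attraction is needed on both sides

The loss $D=\mathbb E_{P_g}\|x-\mathbb E_{P_r}y\|$ pulls every fake sample towards the real mean, so it satisfies Eq. (3) with $\theta=0$. For a unit vector $e$, it vanishes at $P_g=\delta_0$, $P_r=\frac12(\delta_e+\delta_{-e})$. After applying $f(x)=\|x\|$, it equals $1$. Theorem 2(a) therefore needs the condition on real samples too.

## 6 Conclusion

In this paper, we have determined what follows from asking a loss to pull samples towards the opposite distribution. Given enough room, the loss depends monotonically on the real–fake distances and on nothing else. An adversarial divergence of this kind is no easier to estimate than Wasserstein distance, in the sense of Corollary 2. The non-attractive forces in sample-efficient divergences cannot be designed away.

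**Remark 1:** Theorem 2(a) holds with four unused coordinates and fails with none. We do not know whether one, two or three suffice. We have not optimized the constant or the exponents in Theorem 3.

**Remark 2:** The results concern the loss itself, with the discriminator at its optimum, evaluated on samples. They do not rule out generalization that comes from a restricted generator or from stopping the discriminator early.

## 7 Related Work

Gulrajani et al. (2017) proved the pointing property for Wasserstein GAN, and Zhou et al. (2018; 2019) extended it to their family. These are sufficiency results for particular objectives. The argument of Zhou et al. for Euclidean distance compares $\ell_p$ norms within the Lipschitz condition, whereas Theorem 1 starts from an arbitrary loss.

Liu et al. (2017) showed that, on a compact space, convergence in a strict adversarial divergence implies weak convergence. That statement also covers kernel discrepancies, and it gives no modulus that is uniform in the dimension. Kunkel and Trabs (2024) compared the Lipschitz-constrained original GAN loss quantitatively with $W_1$. Theorem 2 obtains a two-sided comparison from the direction of the gradient alone. The upper bound is elementary. For IPMs, it corresponds to the maximality of the Kantorovich–Rubinstein norm (see Melleray et al., 2008).

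Arora et al. (2017) showed that Wasserstein distance does not generalize from polynomially many samples, while neural net distances do. Stanczuk et al. (2021) observed that it can favor geometric medians over fresh real samples. For nearly orthogonal samples of equal norm, a similar effect is easy to see for any attractive loss, because shrinking the fake cloud shortens all real–fake distances. Our bounds need no such geometry and hold at every sample size. Repulsion between fake samples appears explicitly in Coulomb GANs (Unterthiner et al., 2018) and Sinkhorn divergences (Feydy et al., 2019).

Our proof borrows several classical ideas. Moving a point closer to all points of a set goes back to Fejér (1922). The square-root interpolation between configurations is the leapfrog motion of Alexander (1985), used by Bezdek and Connelly (2002) for the Kneser–Poulsen problem. The four-move cycle is a commutator of the kind used in geometric control. The new step is to realize the leapfrog motion by moving one cloud at a time, with only three further coordinates.

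## Appendix A: Proof of Proposition 1

**Lemma 1.** *Suppose that, whenever $v\cdot(y_j-x_i)>0$ for all $j$, replacing $x_i$ by $x_i+sv$ does not increase the loss for small $s>0$. Suppose the same holds with real and fake samples exchanged. Then the loss is attractive.*

*Proof.* Consider a point of differentiability with $x_i\notin\operatorname{conv}Y$. By separation, vectors $v$ as in the hypothesis exist. They are therefore dense in the cone $\{v:v\cdot(y_j-x_i)\ge0\ \forall j\}$. So $-\nabla_{x_i}D\cdot v\ge0$ on this cone, and Farkas' lemma gives $-\nabla_{x_i}D\in C_Y(x_i)$. The argument for real samples is identical. ∎

In particular, any loss that is nondecreasing in the real–fake distances is attractive.

*Proof of Proposition 1.* We first check that $D$ is locally Lipschitz. Convexity gives
$$J_D(f)\ge\phi(a)+\varphi(a)-\phi'(a)\,k(f)\,W_1(P_g,P_r).$$
Comparing with $f\equiv a$, we may restrict to $k(f)\le\phi'(a)W_1/\lambda$. If $f>a$ at all samples, then $\mathbb E_{P_g}\phi'(f)+\mathbb E_{P_r}\varphi'(f)\ge0$, so lowering $f$ until it touches $a$ does not increase $J_D$. The case $f<a$ is symmetric. Locally in $(X,Y)$, the infimum can thus be taken over a locally bounded, uniformly Lipschitz family. So $D$ is locally Lipschitz.

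Now assume Eq. (4), and let $\tilde f$ have Lipschitz constant $k$. Following McShane's extension formula, set
$$f(z)=\max_j\,[\tilde f(y_j')-k\|z-y_j\|].$$
Then $k(f)\le k$ and $f(y_j)\ge\tilde f(y_j')$, and Eq. (4) gives $f(x_i)\le\tilde f(x_i')$. Since $\phi$ increases and $\varphi$ decreases, $D(X,Y)\ge D(X',Y')$. Lemma 1 applies. ∎

## Appendix B: Proof of Theorem 1

Lemmas 2–4 assume only that $D$ is $\theta$-attractive, so that they also serve for Theorem 3. They hold in any orthonormal coordinate system, with any origin.

### B.1 Moving one cloud

**Lemma 2.** *Suppose all $y_j$ lie in $\mathbb R^{n-1}\times\{0\}$. Let $x_i=(p_i,s_i)$ and $x_i'=(p_i',s_i')$ with $s_i,s_i'>0$, and suppose $\|x_i'-y_j\|\le\|x_i-y_j\|$ for all $i,j$. Then*
$$D(X',Y)\le D(X,Y)+\theta L,\qquad L=2\max_i\big(\|p_i'-p_i\|+\max(s_i,s_i')\big).$$
*The same holds with real and fake samples exchanged.*

*Proof.* For $\tau\in[0,1]$, let $x_i(\tau)=((1-\tau)p_i+\tau p_i',\ s_i(\tau))$, where $s_i(\tau)>0$ is given by
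$$s_i(\tau)^2=(1-\tau)s_i^2+\tau s_i'^2+\tau(1-\tau)\|p_i'-p_i\|^2.$$
Then
$$\|x_i(\tau)-y_j\|^2=(1-\tau)\|x_i-y_j\|^2+\tau\|x_i'-y_j\|^2,$$
which is nonincreasing in $\tau$.

The function $s_i(\tau)$ is unimodal, because its square is concave. It is at most $\max(s_i,s_i')+\|p_i'-p_i\|/2$, so each path has length at most $L$. Reparametrize each path on $[0,1]$ at constant speed. Then, almost everywhere,
$$\|\dot x_i\|\le L,\qquad \dot x_i\cdot(y_j-x_i)\ge0.$$

Shift the whole path $(X(\tau),Y)$ by a small constant vector $Z$ in configuration space, and mark shifted points with a tilde. The heights $s_i(\tau)$ are bounded below, so each $\tilde x_i$ is outside $\operatorname{conv}\tilde Y$. By Fubini's theorem, for almost every $Z$, the loss is differentiable and satisfies Eq. (3) at almost every $\tau$. There,
$$-\nabla_{x_i}D=\sum_jc_{ij}(\tilde y_j-\tilde x_i)+e_i,\qquad c_{ij}\ge0,\qquad\sum_i\|e_i\|\le\theta.$$
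The last coordinate of this identity, together with the local Lipschitz bound, bounds $\sum_jc_{ij}$ uniformly in $\tau$ and small $Z$. Hence $\frac{d}{d\tau}D\le\theta L+O(\|Z\|)$. Integrate and let $Z\to0$. ∎

### B.2 A cycle of four moves

Write $\mathbb R^n=\mathbb R^N\times\mathbb R^\rho\times\mathbb R\times\mathbb R$, where $\rho=n-N-2\ge1$. A *state* $S$ consists of vectors $p_i,q_j\in\mathbb R^N$ and numbers $u_i>\|p_i\|^2$, $v_j>\|q_j\|^2$. It stands for the configuration
$$x_i=\Big(p_i,\,0,\,\sqrt{u_i-\|p_i\|^2},\,0\Big),\qquad y_j=\Big(q_j,\,0,\,0,\,\sqrt{v_j-\|q_j\|^2}\Big).$$
We call the square roots its *heights*. The squared real–fake distances are
$$M_{ij}(S)=u_i+v_j-2p_i\cdot q_j.$$

**Lemma 3.** *Let $S,S'$ be states with $M(S')\le M(S)$ entrywise. Suppose*
$$q_j'=q_j+B^\top w_j,\qquad v_j'=v_j-2b\cdot w_j$$
*for some $B\in\mathbb R^{\rho\times N}$ and $b,w_j\in\mathbb R^\rho$. Put $z_i=Bp_i'+b$, and suppose*
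$$\|w_j\|^2<v_j-\|q_j\|^2,\qquad\|z_i\|^2<u_i'-\|p_i'\|^2.$$
*Let $H$ bound all heights of $S$ and $S'$, all $\|p_i'-p_i\|$, and all $\|q_j'-q_j\|$. Then $D(S')\le D(S)+20\,\theta H$.*

*Proof.* Starting from $S$, make the following moves. In each row, $*$ is the positive number that gives the stated squared norm.

| Move | Samples | New position | Squared norm | Squared distances afterwards |
|---|---|---|---|---|
| 1 | real | $(q_j,w_j,0,*)$ | $v_j$ | $M(S)$ |
| 2 | fake | $(p_i',z_i,*,0)$ | $u_i'$ | $M(S')$ |
| 3 | real | $(q_j',0,0,*)$ | $v_j'$ | $M(S')$ |
| 4 | fake | $(p_i',0,*,0)$ | $u_i'$ | $M(S')$ |

The last column is immediate except in row 2, where
$$u_i'+v_j-2p_i'\cdot q_j-2z_i\cdot w_j=u_i'+v_j'-2p_i'\cdot q_j'.$$
In each move, the resting cloud lies in a coordinate hyperplane, and the moving cloud starts and ends strictly on its positive side. Lemma 2 applies with $L\le4H,\,6H,\,6H,\,4H$ respectively. The final configuration is $S'$. ∎

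### B.3 Following the leapfrog motion

Let $A_t$ be an $N\times N$ diagonal matrix, each of whose entries is one of the functions $1$, $\sqrt{1-t}$, $\sqrt t$. Let $\xi_i,\eta_j\in\mathbb R^N$ have norm at most $1$, and suppose
$$\|A_1(\xi_i-\eta_j)\|\le\|A_0(\xi_i-\eta_j)\|\quad\text{for all }i,j.$$
For $0<\varepsilon\le1/2$, let $S_t$ be the state with $p_i=A_t\xi_i$, $q_j=A_t\eta_j$ and all heights equal to $\varepsilon$.

**Lemma 4.** *We have*
$$D(S_{1-\varepsilon^2})\le D(S_{\varepsilon^2})+10^4\,\frac{\theta n}{\rho\,\varepsilon}.$$
*The samples of $S_{\varepsilon^2}$ and $S_{1-\varepsilon^2}$ are within $2\varepsilon$ of those of $(A_0\xi,A_0\eta)$ and $(A_1\xi,A_1\eta)$ respectively, padded with zeros.*

*Proof.* The second claim follows from $\|A_t-A_{t'}\|\le|t-t'|^{1/2}$.

For the first, note that $M_{ij}(S_t)=\|A_t(\xi_i-\eta_j)\|^2+2\varepsilon^2$ is affine and nonincreasing in $t$. Divide $[\varepsilon^2,1-\varepsilon^2]$ into at most $101/\varepsilon^2$ steps $[t,t']$ of length $\gamma^2$, with $0<\gamma\le\varepsilon/10$.

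Fix one step. Let $\sigma_r,\sigma_r'\in[\varepsilon,1]$ be the diagonal entries of $A_t,A_{t'}$, and put $\tilde\sigma_r=\sigma_r^2/\sigma_r'$. Since $|\sigma_r^2-\sigma_r'^2|\le\gamma^2$ and $\sigma_r^2/\sigma_r'^2\le2$,
$$|\sigma_r'-\sigma_r|\le\gamma,\qquad|\tilde\sigma_r-\sigma_r|\le2\gamma,\qquad|\tilde\sigma_r^2-\sigma_r^2|\le2\gamma^2,\qquad\tilde\sigma_r|\sigma_r'-\sigma_r|\le2\gamma^2. \tag{6}$$

Split the $N$ coordinates into $\lceil N/\rho\rceil$ blocks of size at most $\rho$. For each block $I$ in turn, keep $u_i,v_j$ fixed and replace
$$p_{ir}=\sigma_r\xi_{ir}\ \text{ by }\ \tilde\sigma_r\xi_{ir},\qquad q_{jr}=\sigma_r\eta_{jr}\ \text{ by }\ \sigma_r'\eta_{jr}\qquad(r\in I).$$
This preserves $M$, because $\tilde\sigma_r\sigma_r'=\sigma_r^2$. By Eq. (6) and $\|\xi_i\|,\|\eta_j\|\le1$, all squared heights stay within $2\gamma^2$ of $\varepsilon^2$, however many blocks have been changed.

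Each replacement is an instance of Lemma 3. Take $b=0$ and $w_j=\gamma(\eta_{jr})_{r\in I}$. Let $B$ consist of the rows of $(A_{t'}-A_t)/\gamma$ indexed by $I$, padding with zeros if $|I|<\rho$. Then $\|w_j\|\le\gamma$, and Eq. (6) gives $\|z_i\|\le2\gamma$. The height conditions hold because $4\gamma^2<\varepsilon^2-2\gamma^2$.

After the last block, each $q_j$ has its value in $S_{t'}$, and $v_j$ differs from its value $v_j'$ in $S_{t'}$ by at most $\gamma^2$. One more use of Lemma 3 reaches $S_{t'}$. For a unit vector $e\in\mathbb R^\rho$, take
$$B=0,\qquad b=\gamma e,\qquad w_j=\frac{v_j-v_j'}{2\gamma}\,e.$$
Here $\|w_j\|,\|z_i\|\le\gamma$, and $M$ does not increase.

In every use of Lemma 3 we may take $H=2\varepsilon$. Each step needs $\lceil N/\rho\rceil+1\le2n/\rho$ uses. The total increase of the loss is at most
$$\frac{101}{\varepsilon^2}\cdot\frac{2n}{\rho}\cdot40\,\theta\varepsilon\le10^4\,\frac{\theta n}{\rho\,\varepsilon}.\qquad∎$$

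### B.4 Completing the proof

Take $\theta=0$ and let $\varepsilon\to0$ in Lemma 4. For $N\le n-3$, we get
$$D(A_1\xi,A_1\eta)\le D(A_0\xi,A_0\eta). \tag{7}$$
The bound on $\|\xi_i\|,\|\eta_j\|$ can be dropped, because rescaling space preserves attraction.

*Invariance under isometries.* Let $1\le d\le n-4$. Place a configuration of $\mathbb R^d$ in $\mathbb R^n$ by $z\mapsto o+\sum_rz_re_r$, where $e_1,\dots,e_d$ is an orthonormal frame. Let $e$ be a unit vector orthogonal to the frame, and let $c\in\mathbb R$.

Apply Eq. (7) with $N=d+1$ and origin $o+ce_r$. Use the coordinate $z_r-c$ twice: along $e_r$ with factor $\sqrt{1-t}$, and along $e$ with factor $\sqrt t$. Give the other coordinates factor $1$. We find that the replacement
$$(o,\ e_r)\ \longmapsto\ (o+c(e_r-e),\ e)$$
does not increase the loss. Its inverse has the same form, so it preserves the loss.

Returning from $e$ to $e_r$ with $c=0$ leaves a net translation by $c(e_r-e)$. As $r$ and $e$ vary, these vectors span $\mathbb R^n$. So all translations preserve the loss.

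We can also reach any other frame $t_1,\dots,t_d$. Suppose $e_s=t_s$ for $s<r$. Replace $e_r,\dots,e_d$, one at a time, by unit vectors orthogonal to the current frame and to $t_r$. This is possible since $n\ge d+2$. Now $t_r$ is orthogonal to the whole frame and may replace $e_r$. By induction, the loss does not depend on the placement.

*Monotonicity.* In Theorem 1, both $d$ and $d'$ are at most $n-4$. We may therefore place the two configurations in the two factors of $\mathbb R^d\times\mathbb R^{d'}$. Put $\xi_i=(x_i,x_i')$ and $\eta_j=(y_j,y_j')$, and let
$$A_t=\operatorname{diag}\big(\sqrt{1-t}\,I_d,\ \sqrt t\,I_{d'}\big).$$
Eq. (7), with $N=d+d'$, is the claim. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* (a) Apply Theorem 1 with $x_i'=f(x_i)$, $y_j'=f(y_j)$, $d=n-4$ and $d'=1$.

(b) By Kantorovich–Rubinstein duality, there is a 1-Lipschitz $f$ with $\mathbb E_{P_g}f=-w/2$ and $\mathbb E_{P_r}f=w/2$. Zero lies between its extreme values on the samples, so $|f|\le\ell$ there.

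For $u\in\mathbb R$, let $f^u$ be $f+u$ clipped to $[-\ell,\ell]$. It is 1-Lipschitz. By (a), for every $(f_1,f_2)\in\mathcal A$,
$$D(P_g,P_r)\ge\mathbb E_{P_g}f_1(f^u(x))+\mathbb E_{P_r}f_2(f^u(y)).$$
Average over $u$ uniform on $[-2\ell,2\ell]$. For $|z|\le\ell$, the clipped value of $z+u$ has law $Q_z$. Since $Q_z$ is affine in $z$, the right side averages to
$$\mathbb E_{Q_{-w/2}}f_1+\mathbb E_{Q_{w/2}}f_2.$$
Taking the supremum over $\mathcal A$ gives the lower bound.

For the upper bound, Theorem 1 gives $D(\delta_x,\delta_y)=h(\|x-y\|)$, with $h$ nondecreasing. Let $\pi$ be an optimal coupling. Eq. (1) is jointly convex, so
$$D(P_g,P_r)\le\sum_{i,j}\pi_{ij}\,h(\|x_i-y_j\|)\le\bar h(w).$$

(c) We have $Q_{w/2}-Q_{-w/2}=\frac{w}{4\ell}(\delta_\ell-\delta_{-\ell})$, which gives the formula. For an IPM, $h$ is subadditive as well as nondecreasing. If $h(2\ell)=0$, then $h\equiv0$, every discriminator is constant, and $D\equiv0$. ∎

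*Proof of Corollary 2.* The function $\omega$ is convex and nonnegative with $\omega(0)=0$, hence nondecreasing. The first claim follows from Theorem 2(b) and Jensen's inequality.

By convexity, $\mathbb EW_1(\hat P_m,\hat P_m')\ge\mathbb EW_1(\hat P_m,P)$. For the uniform distribution on the unit ball, the points within distance $r$ of $m$ given points have mass at most $mr^d$. Therefore
$$W_1(\hat P_m,P)\ge\int_0^{m^{-1/d}}(1-mr^d)\,dr=\frac d{d+1}\,m^{-1/d}. \tag{8}$$
This is at least $\frac12m^{-1/d}$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 3

*Proof of Theorem 3.* Scaling space and the loss by the same factor preserves Eqs. (3) and (5), so assume $\ell=1/3$. Put the origin at the mean of $\frac12(P_g+P_r)$. All samples then have norm at most $\ell$.

On any line through the origin, Eq. (5) shows that the two losses in the theorem differ by at most $4\ell$. We may thus assume $\theta\le1/16$. Put
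$$r=\max\big(4,\lceil n\sqrt\theta\,\rceil\big)\le n-1.$$

Let $\Pi$ project onto the top $n-r$ principal directions of $\frac12(P_g+P_r)$. The $r$ smallest covariance eigenvalues sum to at most $\ell^2r/n$. Hence
$$\mathbb E_{P_g}\|x-\Pi x\|+\mathbb E_{P_r}\|y-\Pi y\|\le2\ell\sqrt{r/n}. \tag{9}$$
Choose a line through the origin orthogonal to the range of $\Pi$.

Given $f$, set $\xi_i=(\Pi x_i,f(\Pi x_i))$ and $\eta_j=(\Pi y_j,f(\Pi y_j))$. These have norm at most $3\ell=1$. Apply Lemma 4 with factor $\sqrt{1-t}$ on the range of $\Pi$ and $\sqrt t$ on the line. Here $N=n-r+1$ and $\rho=r-3\ge r/4$.

By Eq. (5), the $2\varepsilon$ displacements at the two ends cost at most $8\varepsilon$ in total. By Eqs. (5) and (9), removing $\Pi$ costs at most $2\ell\sqrt{r/n}$ at each end. So
$$D(f_\#P_g,f_\#P_r)-D(P_g,P_r)\le4\ell\sqrt{\frac rn}+8\varepsilon+4\cdot10^4\,\frac{\theta n}{r\varepsilon}.$$
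We have $\sqrt{r/n}\le\theta^{1/4}+2n^{-1/2}$ and $\theta n/r\le\sqrt\theta$. Take $\varepsilon=\theta^{1/4}$, or let $\varepsilon\to0$ if $\theta=0$. This proves the first claim.

The line does not depend on $f$, and the functions $f^u$ of Appendix C are bounded by $\ell$. The same averaging therefore proves the second claim. ∎

*Proof of Corollary 3.* Convexity and $\omega(0)=0$ give $\omega(w)\ge4\kappa(w-\frac14)$ on every line. By Eq. (8) with $d=n\ge5$ and $m\le2^n$, we have $\mathbb EW_1(\hat P_m,\hat P_m')\ge5/12$. Theorem 3 then yields
$$\frac\kappa2\ge\frac{2\kappa}3-2C\big(\theta^{1/4}+n^{-1/2}\big).\qquad∎$$

## Appendix E: Proof of Theorem 4

**The configuration.** Let $U$ be the $n+1$ unit vertices of a regular simplex centered at $0$. Distinct vertices have inner product $-1/n$, and $\operatorname{conv}U$ contains the ball $B(0,1/n)$.

Form $2n+2$ equally weighted fake–real pairs $(x_i^\circ,y_i^\circ)$. For each $u\in U$, take an *outward* pair $(u,2u)$ and an *inward* pair $(-2u,-u)$. All real–fake distances are at least $1$. Hence
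$$f_0(z)=\min\big(1,\ \min_i\|z-x_i^\circ\|\big)$$
maps $(P_g,P_r)$ to $(\delta_0,\delta_1)$.

**The discriminators.** Put
$$c=\frac1{3n},\qquad\varepsilon=\frac1{12n^2},\qquad\eta=\frac{c\varepsilon}2=\frac1{72n^3}.$$
For 1-Lipschitz $f$, define $e_f(x,y)=\|y-x\|-f(y)+f(x)\ge0$ and
$$\Delta(f)=\min_{(x_i,y_i)_i}\sum_i\Big[e_f(x_i,y_i)+c\|x_i-x_i^\circ\|+c\|y_i-y_i^\circ\|\Big].$$
Since $e_f$ is 2-Lipschitz in each variable,
$$\frac c2\sum_ie_f(x_i^\circ,y_i^\circ)\le\Delta(f)\le\sum_ie_f(x_i^\circ,y_i^\circ). \tag{10}$$
Let $\mathcal F$ be the set of 1-Lipschitz $f$ such that $\Delta(f\circ A)\ge\eta$ for every isometry $A$.

The set of pairs is invariant under $(x,y)\mapsto(-y,-x)$. So $\Delta$ takes the same value on $f$ and on $z\mapsto-f(-z)$, which gives $\mathcal F=-\mathcal F$. Since $\sum_i(y_i^\circ-x_i^\circ)=0$, Eq. (10) shows that $\mathcal F$ contains every 1-Lipschitz affine function.

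Let $D$ be the IPM of $\mathcal F$. It is isometry-invariant, satisfies Eq. (5), and has $D(\delta_0,\delta_1)=1$. By Eq. (10),
$$D(P_g,P_r)\le1-\frac\eta{2n+2}.$$
This is the claimed gap. It remains to prove attraction.

**A closure property.** Let $K$ be a nonempty polytope. Let $\mathcal S_K$ consist of all finite compositions of projections onto closed half-spaces containing $K$, including the identity. Set
$$g=T_Kf=\inf_{S\in\mathcal S_K}f\circ S.$$
Each $S$ is nonexpansive and fixes $K$. So $g$ is finite and 1-Lipschitz, with $g\le f$, $g=f$ on $K$, and $g\circ S\ge g$ for all $S\in\mathcal S_K$.

We claim that $\Delta(g)<\eta$ implies $\Delta(f)\le\Delta(g)$. Since $(T_Kf)\circ A=T_{A^{-1}K}(f\circ A)$, the claim gives $T_K\mathcal F\subset\mathcal F$. Assume then that $\Delta(g)<\eta$.

*(i) $K$ contains $\frac32\operatorname{conv}U$.* By Eq. (10), $g(2u)-g(u)>1-\varepsilon$ for each $u\in U$. Let $K\subset\{z:z\cdot v\le b\}$ with $\|v\|=1$. Choose $u\in U$ maximizing $u\cdot v$, so that $u\cdot v\ge1/n$.

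Suppose $b<\frac32u\cdot v$. Then $z=\frac74u-\frac1{4n}v$ is the projection of $\frac74u$ onto a half-space containing $K$. Hence
$$g(z)\ge g(\tfrac74u)\ge g(2u)-\tfrac14>g(u)+\tfrac34-\varepsilon.$$
But
$$\|z-u\|^2\le\frac9{16}-\frac5{16n^2}<\Big(\frac34-\varepsilon\Big)^2,$$
which contradicts the Lipschitz bound. This proves (i). In particular, $K$ contains $B(0,\frac3{2n})$ and each $B(u,\frac1{2n})$.

*(ii) Transferring a minimizer from $g$ to $f$.* Let $(x_i,y_i)_i$ attain $\Delta(g)$. Each point is within $\eta/c=\varepsilon/2$ of its original position, and each $e_g(x_i,y_i)<\eta$. For an outward pair, $x_i\in K$, so $e_f(x_i,y_i)\le e_g(x_i,y_i)$.

Consider an inward pair $(x,y)$, near $(x^\circ,y^\circ)=(-2u,-u)$. For $0<\delta<\eta$, choose $S\in\mathcal S_K$ with $f(Sx)\le g(x)+\delta$. The projections in $S$ trace a polygonal path $z(s)$ from $x$ to $Sx$, which we parametrize by arc length. The remaining projections take each $z(s)$ to $Sx$, so $g(z(s))\le g(x)+\delta$. Therefore
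$$\|y-z(s)\|\ge g(y)-g(x)-\delta>\|y-x\|-c\varepsilon. \tag{11}$$

On each segment, the velocity is $-v$ for a unit vector $v$ with $K\subset\{z':z'\cdot v\le z(s)\cdot v\}$. By (i), $z(s)\cdot v\ge\frac3{2n}$. For $s\le\varepsilon$, we have $\|y-z(s)/2\|\le2\varepsilon$ and $\|z(s)-y\|\le3/2$. Also,
$$(z(s)-y)\cdot v\ge\frac3{4n}-2\varepsilon\ge\frac1{2n}.$$
So $\|z(s)-y\|$ decreases at rate at least $c$ while $s\le\varepsilon$. By Eq. (11), the whole path has length less than $\varepsilon$. Consequently
$$\|y-Sx\|+c\|Sx-x\|\le\|y-x\|.$$
Using $f(y)\ge g(y)$, we obtain
$$e_f(Sx,y)+c\|Sx-x^\circ\|\le e_g(x,y)+c\|x-x^\circ\|+\delta.$$
Make this replacement for every inward pair, sum, and let $\delta\to0$. This proves the claim.

**Attraction.** For any configuration, take $K=\operatorname{conv}Y$ and replace one fake sample $x_i$ by $Sx_i$, where $S\in\mathcal S_K$. For each $f\in\mathcal F$, the discriminator $T_Kf\in\mathcal F$ scores the old configuration at least as highly as $f$ scores the new one. So $D$ does not increase.

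If $v\cdot(y_j-x_i)>0$ for all $j$, then for small $s>0$ the point $x_i+sv$ is the projection of $x_i$ onto a half-space containing $K$. Since $D$ is symmetric, Lemma 1 shows that it is attractive. ∎
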